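# Polynomial Lower Bounds for Table-Based Matrix Multiplication in Binary and Ternary Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tables of partial sums speed up multiplication by a binary or ternary matrix by a logarithmic factor. We ask how much more such tables can achieve, and prove what are, to our knowledge, the first polynomial limits for explicit binary problems.

First, suppose that an $n\times n$ weight matrix is indexed by $n^{2+o(1)}$ arbitrary linear combinations of its entries. Then some binary activation vector requires $n^{9/8-o(1)}$ lookups, even if all other computation is free. Almost-linear lookup cost requires an index of size $n^{9/4-o(1)}$.

Second, for every constant $C\ge1$ we give an explicit binary matrix with $n$ columns and polynomially many rows for which any table of $n^C$ linear combinations leaves $n^{1/(16C)}$ lookups per row. For almost-linear tables the bound is $n^{1/4-\varepsilon}$. This is a polynomial query lower bound for static linear data structures of any fixed polynomial size, where the known bounds were at most logarithmic. It also gives explicit rigid rectangular matrices and polynomial lower bounds for range searching in the group model.

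The proofs turn a lookup table into an algorithm for rectangular matrix multiplication. They then apply the recently determined values of the rectangular exponents as a black box.

## 1 Introduction

Inference in a quantized neural network consists mostly of products $\vec v\cdot W$ in which the weight matrix $W$ is known in advance. Dehghankar, Erfanian, and Asudeh (2024) exploit this in their RSR and RSR++ algorithms. The latter multiplies by a binary or ternary $n\times n$ matrix in $O(n^2/\log n)$ operations. Like the Four Russians method and its descendants,¹ these algorithms compute a collection of linear combinations once and let many parts of the product share them.

A logarithmic saving invites a larger question: *with a better choice of combinations, can a layer be evaluated in almost linear time and with little extra memory?*

There are two ways to try, and lower bounds have been missing for both.

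- **Tabulate combinations of the weights**, and let the activations select the cells to read. For binary activations, counting arguments give about $n$ lookups, which is just the length of the output.
- **Tabulate combinations of the activations**, and let the weights select the cells. Counting shows that random weight matrices are hard. For explicit binary matrices of polynomial size, the best lower bound has been logarithmic in $n$ per output. Improving it is a long-standing problem in the theory of static data structures (Dvir, Golovnev, and Weinstein, 2019).

We prove polynomial lower bounds in both settings. They come from one trade-off. If $S$ cells and $T$ lookups suffice to multiply binary vectors by an $n\times m$ matrix, then, up to lower-order factors in $S$ and $T$,

$$
\sqrt{\log S\cdot\log\frac{T}{m}}\;+\;\sqrt{\log T\cdot\log\frac{S}{mn}}\;\ge\;\frac12\log n .
$$

The idea is that a small table must reuse each cell in many queries. We embed a matrix product in a large batch of queries and group the work by cell. The product becomes a small number of long scalar-times-vector products, and the matrix multiplication exponents limit how efficient such a conversion can be.

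Apart from textbook facts, the only outside result we use is the 2026 determination of those exponents (Theorem 2.3). We cite it and do not reprove it.

¹ Appendix B discusses earlier work and credits the ideas that we borrow.

### 1.1 Paper Organization and Summary of Contribution

- **Section 2** defines lookup schemes and the two problems.
- **Section 3** converts any lookup scheme into a matrix multiplication algorithm.
- **Section 4** derives the trade-off (Theorem 4.2), the $n^{9/8-o(1)}$ bound for square layers (Theorem 4.3), and the bound for explicit matrices and polynomial space (Theorem 4.4).
- **Section 5** applies these to batched inference, freely readable indices, rigidity, and range searching.

Appendix C contains the proofs. Appendix D states what the results do not cover.

## 2 Preliminaries

### 2.1 Notation

Logarithms are in base 2, and $[S]=\{1,\dots,S\}$. We work over $\mathbb C$, so the lower bounds cover integer, rational, and real coefficients of any size.

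As in Dehghankar et al. (2024), $Bin_{[k]}$ is the $2^k\times k$ matrix whose rows are all binary vectors of length $k$. Our hard matrices are its Kronecker powers,

$$H_{k,L}=Bin_{[k]}^{\otimes L}.$$

The matrix $H_{k,L}$ has $n=k^L$ columns. It has one row $\vec v_1\otimes\cdots\otimes\vec v_L$ for each tuple of vectors $\vec v_1,\dots,\vec v_L\in\{0,1\}^k$. For fixed $k$ the number of rows, $n^{k/\log k}$, is polynomial in $n$. Each entry is a product of $L$ bits of the row index.

We write $\langle a,b,c\rangle$ for the bilinear map that multiplies an $a\times b$ matrix by a $b\times c$ matrix. Thus $\langle1,1,e\rangle$ multiplies one scalar by $e$ others. We write $r\odot f$ for $r$ independent copies of $f$. We write $f\le g$ if $f$ is obtained from $g$ by applying linear maps to its two inputs and its output. The exponent of multiplying $N^x\times N^y$ by $N^y\times N^z$ matrices is $\omega(x,y,z)$. Appendix A lists the standard facts about these notions.

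### 2.2 Problem Formulation

**Definition 2.1 (Lookup Scheme).** Let $H$ be a binary matrix with $n$ columns. A *lookup scheme for $H$ with $m$ outputs* has $S$ *cells*, which are linear forms $\lambda_1,\dots,\lambda_S$ in the entries of an $n\times m$ matrix $W$. For each row $\vec v$ of $H$, it specifies a set $I(\vec v)\subseteq[S]$ and vectors $\vec g_{\vec v,i}\in\mathbb C^m$ such that

$$
\vec v\cdot W=\sum_{i\in I(\vec v)}\lambda_i(W)\,\vec g_{\vec v,i}\qquad\text{for all }W. \tag{1}
$$

The *cost* of the scheme is the maximum of $|I(\vec v)|$ over the rows. Its *average cost* is the mean.

The sets and the coefficients may depend on $\vec v$ in any way, and only lookups are charged. Both sides of (1) are linear in $W$. Requiring (1) only for binary or ternary $W$ therefore gives the same definition.

**Problem 1 (Tabulated Weights).** Given $S$, minimize the cost of a scheme that multiplies an $n\times n$ matrix by every $\vec v\in\{0,1\}^n$. This is the case $H=Bin_{[n]}$ and $m=n$.

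**Problem 2 (Tabulated Activations).** Given $S$ and a binary weight matrix $H$, find a factorization $H=AP$ in which $A$ has $S$ columns and few nonzero entries per row. This is the case $m=1$, with the rows of $P$ as cells.

In Problem 2, one computes $H\vec x$ by tabulating $P\vec x$ and combining a few table entries for each output. This is also the standard definition of a *static linear data structure* with query matrix $H$.

**Example 2.2.** Split the columns of $H$ into blocks of width $h$. Let $P$ be block diagonal with blocks $Bin_{[h]}$, and let $A$ record the pattern that each row of $H$ has in each block. This gives $S=2^hn/h$ and cost $n/h$. Evaluating $\vec v\cdot H$ as $(\vec vA)P$ is RSR, and $\vec vA$ is its list of segmented sums. Using one such table for each column of $W$ solves Problem 1 with $2^hn^2/h$ cells and cost $n^2/h$.

### 2.3 Solution Overview

Section 3 shows that a scheme with $S$ cells yields a relation $\langle a,b,c\rangle\le 2S\odot\langle1,1,e\rangle$, where $e$ is proportional to the average cost. Section 4 compares this relation with the following result.

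**Theorem 2.3 (OpenAI, 2026; Uznański, 2026a; Vassilevska Williams, 2026).** *Let $x,y,z>0$, and suppose that each of $1/x,1/y,1/z$ is smaller than the sum of the other two. In characteristic zero,*

$$\omega(x,y,z)=\frac{(xy+yz+zx)^2}{4xyz}.$$

The square case $\omega=9/4$ is due to OpenAI. The rectangular upper bound is due to Uznański, and the matching lower bound to Vassilevska Williams. We take the combined statement from Uznański (2026b, Equation (1)).

## 3 Preprocessing: From an Index to a Matrix Product

Throughout this section, $k=d^2\ge4$ and $n=k^L$. Fix a scheme for $H_{k,L}$ with $m$ outputs, $S$ cells, and average cost at most $T$. Put

$$w=\lceil\log(k+1)\rceil,\qquad R=2^w,\qquad\Gamma=\{0,1,\dots,R-1\}^k .$$

### 3.1 Step 1: Widening the Activations

Interpolation will need more than two values per coordinate, and binary expansion provides them cheaply. For $u=(u_1,\dots,u_L)\in\Gamma^L$, write $\bar u=u_1\otimes\cdots\otimes u_L$.

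**Lemma 3.1.** *For every $u\in\Gamma^L$, the product $\bar u\cdot W$ has an expression of the form (1) over a set of cells $I(u)$. These sets satisfy*

$$e:=\sum_{u\in\Gamma^L}|I(u)|\;\le\;R^{kL}w^LT .$$

### 3.2 Step 2: Embedding a Matrix Product

Consider the bilinear map

$$E:\mathbb C^k\times\mathbb C^\Gamma\to\mathbb C^\Gamma,\qquad E(x,y)=\big((u\cdot x)\,y_u\big)_{u\in\Gamma}.$$

It multiplies a function on the grid $\Gamma$ by the linear polynomial with coefficient vector $x$. By the product rule for derivatives, $2d$ such multiplications suffice to apply a $d\times d$ matrix to a long list of vectors.

**Example 3.2.** Let $d=2$, let $\ell=\sum_{i,j}x_{ij}\xi_{ij}$, and let $\partial_{ij}$ be the derivative with respect to $\xi_{ij}$. For all polynomials $f_1,f_2$ and for $i=1,2$,

$$x_{i1}f_1+x_{i2}f_2=\partial_{i1}(\ell f_1)+\partial_{i2}(\ell f_2)-\ell\,(\partial_{i1}f_1+\partial_{i2}f_2).$$

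On the right, the matrix $(x_{ij})$ enters only through multiplication by $\ell$.

**Lemma 3.3.** $\langle d,d,(R-1)^k\rangle\le E\otimes\langle1,1,2d\rangle$.

### 3.3 Step 3: Grouping by Cell

The map $E^{\otimes L}$ multiplies the answer to each query by its own scalar. We expand each answer into cells and collect the products that involve the same cell. Taking $S$ scalars per query lets us balance the groups without a rounding loss.

**Lemma 3.4.** $\langle m,1,S\rangle\otimes E^{\otimes L}\le2S\odot\langle1,1,e\rangle$.

### 3.4 The Reduction

Take the $L$-th tensor power of Lemma 3.3, tensor it with $\langle m,1,S\rangle$, and apply Lemma 3.4. Since $d^L=\sqrt n$, we obtain

$$
\big\langle m\sqrt n,\ \sqrt n,\ S(R-1)^{kL}\big\rangle\;\le\;2S\odot\big\langle1,\ 1,\ 2^L\sqrt n\,e\big\rangle . \tag{2}
$$

## 4 Inference Time: Lower Bounds

### 4.1 Slopes of the Exponent

Counting the scalar multiplications in (2) would ignore the reuse of cells. We instead apply (2) to matrices whose entries are very large blocks. Each group on the right then becomes a single rectangular product, and the cost of each dimension is measured by a partial derivative of $\omega$.

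**Lemma 4.1.** *Let $\varphi,\psi>0$ with $\varphi+\psi<\pi/2$, and put*

$$\alpha=\cos^2\varphi,\qquad\beta=\sin^2(\varphi+\psi),\qquad\gamma=\cos^2\psi .$$

*If $a,b,c,r,e$ are positive integers with $\langle a,b,c\rangle\le r\odot\langle1,1,e\rangle$, then $a^\alpha b^\beta c^\gamma\le r\,e^\gamma$.*

### 4.2 The Trade-off

Applying Lemma 4.1 to (2) and optimizing the two angles gives the main inequality.

**Theorem 4.2.** *Let $k\ge4$ be a perfect square, $n=k^L$, and $w=\lceil\log(k+1)\rceil$. Suppose that $H_{k,L}$ has a lookup scheme with $m$ outputs, $S$ cells, and average cost at most $T$. Put $S'=2S$ and $T'=2(6w)^LT$. Then $S'\ge mn$, $T'\ge m$, and*

$$
\sqrt{\log S'\cdot\log\frac{T'}{m}}+\sqrt{\log T'\cdot\log\frac{S'}{mn}}\;\ge\;\frac12\log n . \tag{3}
$$

### 4.3 Tabulated Weights

For Problem 1 we take $L=1$, so that $T'$ exceeds $T$ only by a logarithmic factor.

**Theorem 4.3.** *Consider schemes for Problem 1 with $S$ cells and cost $T$, as $n\to\infty$.*

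1. *If $S\le n^{2+o(1)}$, then $T\ge n^{9/8-o(1)}$.*
2. *If $S\le n^{9/4-\varepsilon}$ for a fixed $0<\varepsilon<1/4$, then $T\ge n^{1+\varepsilon^2/4}$ for all large $n$.*

A lookup scheme therefore cannot have both nearly minimal memory and nearly minimal inference cost, even when weights and activations are both binary.

### 4.4 Tabulated Activations

For Problem 2 we take $m=1$ and a large constant $k$. For $C\ge1$, define

$$\delta(C)=\frac{1}{4\big(\sqrt C+\sqrt{C-1}\big)^2}.$$

Note that $\delta(1)=1/4$ and $\delta(C)>1/(16C)$.

**Theorem 4.4.** *For every $\varepsilon>0$, every sufficiently large perfect square $k$ has the following property. Fix $C\ge1$, and let $n=k^L$ with $L\to\infty$. If $H_{k,L}=AP$ and $A$ has at most $n^{C+o(1)}$ columns, then for all large $L$ the rows of $A$ have at least $n^{\delta(C)-\varepsilon}$ nonzero entries on average.*

In the language of RSR, with at most $n^C$ segments, an average activation must enter polynomially many segmented sums. This holds however the segments and their coefficients are chosen.

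## 5 Applications

### 5.1 Batched Inference

Suppose that $D$ binary activation vectors arrive together and share their lookups. All $Dn$ outputs must then be linear combinations of one set of cells, chosen for that batch.

**Corollary 5.1.** *Fix $0\le\theta<1$ and let $D=\lceil n^\theta\rceil$. If an $n\times n$ matrix is indexed by $n^{2+o(1)}$ cells, some batch requires $D\cdot n^{1+(1-\theta)^2/8-o(1)}$ lookups.*

### 5.2 Freely Readable Indices and Rigidity

Now give a scheme additional *free cells*, which are linear forms that every query may use without charge. They help little, even when they hold 99% of the dimensions of $W$.

**Lemma 5.2.** *Let $k\ge2$ and $n=k^L$. Suppose that $H_{k,L}$ has a scheme with $m$ outputs, $S$ ordinary cells, at most $0.99\,mn$ free cells, and cost $T$. Then it has a scheme with no free cells, $JS$ ordinary cells, and cost at most $2^LJT$, where $J=O(\log(mn))$.*

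Take $k=m=n$ and $L=1$. It follows that Theorem 4.3(1) still holds with $0.99\,n^2$ free cells. In particular, an algorithm that keeps the original weights together with a freely readable linear index of that size must read $n^{9/8-o(1)}$ weights.

For $m=1$ the lemma gives rigidity at linear rank with polynomially many rows.

**Corollary 5.3.** *For every $\varepsilon>0$ there is a $k$ such that the following holds for all large $L$, with $n=k^L$. The matrix $H_{k,L}$ is not the sum of a matrix of rank at most $0.99\,n$ and a matrix with at most $n^{1/4-\varepsilon}$ nonzero entries per row.*

### 5.3 Range Searching

In the group model, a data structure for a fixed point set stores integer combinations of the point weights. It answers each range-sum query by an integer combination of stored values. The combinations do not depend on the weights.

**Corollary 5.4.** *For every $C\ge1$ there is a constant $c$ with the following property. For infinitely many $n$, there is an explicit set of $n$ binary points in dimension at most $c\log n$ on which dominance sums with space $n^C$ require query time $n^{1/(16C)}$ in the group model. The same holds for halfspace sums.*

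## 6 Conclusion

Table-based multiplication has polynomial limits. An index of almost minimal size cannot reduce a square layer below $n^{9/8-o(1)}$ lookups. For any fixed polynomial table size, an explicit binary matrix needs polynomially many lookups per output. Both facts follow because a better table would multiply rectangular matrices too quickly. The true exponents remain open, as does the case of nonlinear indices.

# APPENDIX

## A Background

The *rank* $\operatorname{rk}f$ of a bilinear map is the least $r$ with $f\le r\odot\langle1,1,1\rangle$. We use the following standard facts.

- The relation $\le$ is transitive and is preserved by tensor products.
- Rank is monotone under $\le$, and $\operatorname{rk}(r\odot f)\le r\operatorname{rk}f$.
- We have $(r\odot f)\otimes g\cong r\odot(f\otimes g)$ and $\langle a,b,c\rangle\otimes\langle a',b',c'\rangle\cong\langle aa',bb',cc'\rangle$.

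The rectangular exponent is

$$\omega(x,y,z)=\lim_{j\to\infty}\frac1j\log\operatorname{rk}\big\langle\lceil2^{jx}\rceil,\lceil2^{jy}\rceil,\lceil2^{jz}\rceil\big\rangle .$$

It is homogeneous of degree one. Changing the three dimensions by bounded factors does not affect the limit.

## B Related Work

**Algorithms.** The factorization in Example 2.2 goes back to Lupanov (1956) and Arlazarov et al. (1970). Liberty and Zucker (2009) use it for real vectors, and Dehghankar et al. (2024) develop it for quantized networks. Williams (2007) tabulates the weights and saves two logarithmic factors over finite semirings.

**Matrix-vector lower bounds.** Clifford et al. (2015) prove cell-probe bounds that are polynomially superlinear in $n$ over very large fields, where a query carries far more than $n$ bits. Over $\mathbb F_2$, Chakraborty et al. (2018) show that the original matrix together with $r\ge n$ index bits requires $\Omega(n^3/(r\log n))$ reads. They allow nonlinear indices, but their bound stops being superlinear before $r$ reaches a constant fraction of $n^2$. Theorem 4.3 concerns linear indices in characteristic zero, and remains polynomially superlinear up to size $n^{9/4-\varepsilon}$.

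**Static data structures and rigidity.** For $Q$ queries, cell sampling gives bounds of order $\log(Q/n)/\log(S/n)$ (Larsen, 2012). With polynomially many queries, this is logarithmic at linear space and constant at space $n^{1+\varepsilon}$. Dvir et al. (2019) explain the lack of progress for linear data structures by showing that substantially better bounds would produce rigid matrices. Natarajan Ramamoorthy and Rashtchian (2020) identify rigidity with the model in which the original data is supplemented by free cells.

Over $\mathbb F_2$, the explicit rigid sets of Alon et al. (2009) have size exponential in the sparsity, so polynomial size gives logarithmic sparsity. Polynomial range searching bounds are classical in the semigroup model, which forbids subtraction (Chazelle, 1989).

**Recent lower bounds.** The closest work in method is that of Tomar (2026), continued by Ye (2026). It attaches a tensor to a matrix and evaluates a spectral invariant on that tensor. This gives rigidity bounds and superlinear circuit lower bounds for Kronecker powers, including polynomially superlinear bounds at every fixed depth. A depth-two circuit bound charges for both factors of $H=AP$. Here $P$ is free, and for $m>1$ so is all the arithmetic in (1).

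**Borrowed ideas.** Very unbalanced matrix products have been known to admit nearly optimal algorithms since Coppersmith (1982) and Lotti and Romani (1983). Lemma 3.3 is a version of this fact in which the linear forms are points of an integer grid. Lemma 4.1 is an elementary instance of the reasoning behind the asymptotic sum inequality (Schönhage, 1981) and the asymptotic spectrum (Strassen, 1988). Uznański (2026b) uses the slopes of $\omega$ to design algorithms. The geometric decrease of dimension in Lemma 5.2 follows Dvir et al. (2019); we use symmetry to keep the matrix explicit.

## C Proofs

### Proof of Lemma 3.1

Write $u_l=\sum_{j=0}^{w-1}2^j\vec v_l^{\,(j)}$ with $\vec v_l^{\,(j)}\in\{0,1\}^k$. Then

$$\bar u=\sum_{j_1,\dots,j_L}2^{j_1+\dots+j_L}\;\vec v_1^{\,(j_1)}\otimes\cdots\otimes\vec v_L^{\,(j_L)}$$

is a linear combination of $w^L$ rows of $H_{k,L}$. Let $I(u)$ be the union of their sets of cells, and combine the corresponding identities (1).

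If $u$ is uniform in $\Gamma^L$, each of these $w^L$ rows has a uniformly distributed row index. The mean of $|I(u)|$ is therefore at most $w^LT$. Finally, $|\Gamma^L|=R^{kL}$. ∎

### Proof of Lemma 3.3

Introduce $k=d^2$ variables $\xi_{ij}$. Let $\mathcal P$ be the space of polynomials of degree at most $R-2$ in each variable. It has dimension $(R-1)^k$ and is closed under the derivatives $\partial_{ij}$.

We must compute $XY$, where $X=(x_{ij})$ is $d\times d$ and $Y$ is $d\times(R-1)^k$. Regard row $j$ of $Y$ as the coefficient vector of a polynomial $f_j\in\mathcal P$. Row $i$ of $XY$ is then the coefficient vector of $\sum_jx_{ij}f_j$. Put

$$\ell=\sum_{i,j}x_{ij}\xi_{ij},\qquad h_i=\sum_j\partial_{ij}f_j\in\mathcal P .$$

Since $\partial_{ij}(\ell f_j)=x_{ij}f_j+\ell\,\partial_{ij}f_j$, we have

$$
\sum_jx_{ij}f_j=\sum_j\partial_{ij}(\ell f_j)-\ell h_i . \tag{4}
$$

The values on $\Gamma$ of the $2d$ polynomials $f_1,\dots,f_d,h_1,\dots,h_d$ are linear functions of $Y$. Applying $E\otimes\langle1,1,2d\rangle$ to $X$ and these values gives the values on $\Gamma$ of every $\ell f_j$ and $\ell h_i$.

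Each of these products has degree at most $R-1$ in each variable, so interpolation on $\Gamma$ recovers it by a fixed linear map. Equation (4) then recovers $XY$ by another fixed linear map. ∎

### Proof of Lemma 3.4

The first input of $\langle m,1,S\rangle\otimes E^{\otimes L}$ lies in $\mathbb C^m\otimes(\mathbb C^k)^{\otimes L}$. We identify it with an $n\times m$ matrix $W$. The second input is a family of scalars $y_{u,j}$ with $u\in\Gamma^L$ and $j\in[S]$. The output is the family of vectors

$$y_{u,j}\,(\bar u\cdot W)\in\mathbb C^m .$$

This description follows from the definitions on product inputs, and extends to all inputs by bilinearity.

By Lemma 3.1, the output is a fixed linear function of the products $\lambda_i(W)\,y_{u,j}$ with $i\in I(u)$. Let $e_i$ be the number of $u$ with $i\in I(u)$, so that $\sum_ie_i=e\ge1$. Cell $i$ must be multiplied by $Se_i$ scalars.

Split these scalars into groups of size at most $e$. Each group needs one copy of $\langle1,1,e\rangle$, whose two inputs are linear in $W$ and in $y$, respectively. The number of groups is

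$$\sum_{i=1}^S\left\lceil\frac{Se_i}{e}\right\rceil\le2S .\qquad∎$$

### Proof of Lemma 4.1

Take a triangle with angles $2\varphi$, $\pi-2\varphi-2\psi$, and $2\psi$. Let the opposite sides have lengths $1/x$, $1/y$, and $1/z$. Theorem 2.3 applies in a neighborhood of $(x,y,z)$, where

$$\omega(x,y,z)=\frac{x(y+z)^2}{4yz}+\frac{y+z}{2}+\frac{yz}{4x}.$$

By the law of cosines,

$$\frac{\partial\omega}{\partial x}=\frac{(1/y+1/z)^2-(1/x)^2}{4(1/y)(1/z)}=\frac{1+\cos2\varphi}{2}=\alpha .$$

By symmetry, $\partial\omega/\partial y=\beta$ and $\partial\omega/\partial z=\gamma$.

Fix $h>0$. Take the $j$-th tensor power of the assumed relation and tensor it with $\langle\lceil2^{jhx}\rceil,\lceil2^{jhy}\rceil,\lceil2^{jhz}\rceil\rangle$. Comparing ranks and letting $j\to\infty$ gives

$$\omega(hx+\log a,\ hy+\log b,\ hz+\log c)\le\log r+\omega(hx,\ hy,\ hz+\log e).$$

Subtract $\omega(hx,hy,hz)$ from both sides and let $h\to\infty$. Homogeneity and differentiability at $(x,y,z)$ give

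$$\alpha\log a+\beta\log b+\gamma\log c\le\log r+\gamma\log e .\qquad∎$$

### Proof of Theorem 4.2

The rows of $H_{k,L}$ include all unit vectors, so the cells determine $W$. Hence $S\ge mn$.

A nonzero row has $m$ linearly independent outputs and needs at least $m$ cells. A fraction $(1-2^{-k})^L\ge2^{-L}$ of the rows is nonzero. Hence $T\ge2^{-L}m$, and $T'\ge m$.

Apply Lemma 4.1 to (2), and use $e\le R^{kL}w^LT$:

$$(m\sqrt n)^\alpha(\sqrt n)^\beta\big(S(R-1)^{kL}\big)^\gamma\le2S\big(2^L\sqrt n\,R^{kL}w^LT\big)^\gamma .$$

Since $R-1\ge k$, we have $(R/(R-1))^k<3$. Therefore

$$
m^\alpha\,n^{(\alpha+\beta-\gamma)/2}\le2S^{1-\gamma}\big((6w)^LT\big)^\gamma=(S')^{1-\gamma}(T')^\gamma . \tag{5}
$$

Introduce the nonnegative numbers

$$\mu=\log m,\quad\nu=\log n,\quad s=\log S',\quad t=\log T',\quad\sigma=s-\mu-\nu,\quad\tau=t-\mu .$$

Taking logarithms in (5) and rearranging gives

$$
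\frac{\alpha+\beta+\gamma-2}{2}\,\nu\le(1-\alpha)\mu+(1-\gamma)\sigma+\gamma\tau . \tag{6}
$$

The coefficient on the left satisfies

$$\alpha+\beta+\gamma-2=\sin^2(\varphi+\psi)-\sin^2\varphi-\sin^2\psi=2\sin\varphi\,\sin\psi\,\cos(\varphi+\psi).$$

Put $p=\tan\varphi$ and $q=\tan\psi$. The admissible angles correspond exactly to $p,q>0$ with $pq<1$. Multiplying (6) by $(1+p^2)(1+q^2)$ gives

$$\nu\,pq(1-pq)\le\mu\,p^2(1+q^2)+(\sigma q^2+\tau)(1+p^2).$$

This also holds when $pq\ge1$, because the left side is then at most zero. Collecting terms and dividing by $pq$, we obtain for all $p,q>0$

$$\nu\le\Big(s\,pq+\frac{\tau}{pq}\Big)+\Big(t\,\frac pq+\sigma\,\frac qp\Big).$$

The numbers $pq$ and $p/q$ can be chosen independently among the positive reals. Taking the infimum of each bracket gives $\nu\le2\sqrt{s\tau}+2\sqrt{t\sigma}$, which is (3). ∎

### Proof of Theorem 4.3

Let $k=\lfloor\sqrt n\rfloor^2$. Restrict $W$ to its first $k$ rows and $\vec v$ to its first $k$ coordinates, setting everything else to zero. This gives a scheme for $H_{k,1}$ with $n$ outputs, $S$ cells, and average cost at most $T\le S$. We have $\log k=(1-o(1))\log n$ and $\log T'=\log T+O(\log\log n)$. Theorem 4.2 gives

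$$\sqrt{\log S'\cdot\log(T'/n)}+\sqrt{\log T'\cdot\log\big(S'/(nk)\big)}\ge\big(\tfrac12-o(1)\big)\log n .$$

For part 1, the second term is $o(\log n)$, and $\log S'=(2+o(1))\log n$. Hence $\log(T'/n)\ge(1/8-o(1))\log n$.

For part 2, suppose that $T<n^{1+\varepsilon^2/4}$ for infinitely many $n$. Dividing by $\log n$ and passing to the limit gives

$$\frac12\le\sqrt{\frac94\cdot\frac{\varepsilon^2}{4}}+\sqrt{\Big(1+\frac{\varepsilon^2}{4}\Big)\Big(\frac14-\varepsilon\Big)}\le\frac{3\varepsilon}{4}+\Big(1+\frac{\varepsilon^2}{8}\Big)\Big(\frac12-\varepsilon\Big)\le\frac12-\frac\varepsilon4+\frac{\varepsilon^2}{16}.$$

The last expression is smaller than $1/2$, a contradiction. ∎

### Proof of Theorem 4.4

For all large $k$ we have $6w\le k^{\varepsilon/2}$, and hence $(6w)^L\le n^{\varepsilon/2}$. Let $T$ be the average number of nonzero entries in a row of $A$. Theorem 4.2 with $m=1$ gives

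$$\sqrt{\log T'}\,\Big(\sqrt{\log S'}+\sqrt{\log(S'/n)}\Big)\ge\tfrac12\log n .$$

Since $\log S'\le(C+o(1))\log n$, it follows that $T'\ge n^{\delta(C)-o(1)}$. Thus $T\ge n^{\delta(C)-\varepsilon/2-o(1)}$. ∎

### Proof of Corollary 5.1

Let $k=\lfloor\sqrt{n/D}\rfloor^2$, and set all but the first $Dk$ rows of $W$ to zero. Divide those rows into blocks $W_1,\dots,W_D$ of $k$ rows each.

For $\vec v\in\{0,1\}^k$, consider the batch whose $j$-th vector is $\vec v$ on block $j$ and zero elsewhere. Its answer is $\vec v\cdot[W_1|\cdots|W_D]$. If every batch needs at most $T\le S$ lookups, we obtain a scheme for $H_{k,1}$ with $m=Dn$ outputs and cost at most $T$.

Here $mk=n^{2-o(1)}$, so the second term of (3) is $o(\log n)$. Since $\log k=(1-\theta-o(1))\log n$, the first term gives

$$\log\frac{T'}{Dn}\ge\Big(\frac{(1-\theta)^2}{8}-o(1)\Big)\log n .\qquad∎$$

### Proof of Lemma 5.2

Let $K\subseteq\mathbb C^{n\times m}$ be the common kernel of the free cells, so that $\dim K\ge mn/100$. For $W\in K$, each query is answered from at most $T$ ordinary cells. We will write an arbitrary $W$ as a short sum of symmetric images of matrices in $K$.

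Let $G$ be the finite unitary group of maps $W\mapsto gWh$. Here $g$ is a Kronecker product of $L$ signed $k\times k$ permutation matrices, and $h$ is a signed $m\times m$ permutation matrix. Signed permutation matrices span the full matrix algebra, so $G$ acts irreducibly.

Write $\Pi_U$ for the orthogonal projection onto a subspace $U$. By Schur's lemma, the average of $\Pi_{\rho K}$ over $\rho\in G$ is $\frac{\dim K}{mn}$ times the identity. For every subspace $U$ there is therefore a $\rho\in G$ with

$$\dim(U+\rho K)-\dim U=\operatorname{rank}(\Pi_{U^\perp}\Pi_{\rho K})\ge\operatorname{tr}(\Pi_{U^\perp}\Pi_{\rho K})\ge\frac{\dim U^\perp}{100}.$$

The first inequality holds because a product of orthogonal projections has operator norm at most one.

Starting from $U=0$, each such step multiplies the codimension by at most $0.99$. Hence $\mathbb C^{n\times m}=\sum_{j=1}^Jg_jKh_j$ for some $J=O(\log(mn))$. Choose linear maps $\pi_j:\mathbb C^{n\times m}\to K$ with $W=\sum_jg_j\pi_j(W)h_j$.

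The new cells are the $JS$ forms $\lambda_i(\pi_j(W))$. For a row $\vec v$ of $H_{k,L}$,

$$\vec v\cdot W=\sum_{j=1}^J\big((\vec vg_j)\cdot\pi_j(W)\big)h_j .$$

Each $\vec vg_j$ is a Kronecker product of $L$ ternary vectors, and each ternary vector is a difference of two binary vectors. Thus $\vec vg_j$ is a signed sum of $2^L$ rows of $H_{k,L}$. Since $\pi_j(W)\in K$, each of these rows needs at most $T$ of the new cells. ∎

### Proof of Corollary 5.3

Choose a perfect square $k$ that is large enough for Theorem 4.4 with $\varepsilon/3$ and satisfies $1/\log k\le\varepsilon/3$.

Suppose that the decomposition exists for infinitely many $L$. Use the $n$ input coordinates as ordinary cells, and a basis of the row space of the low-rank part as free cells. This is a scheme with one output and cost at most $n^{1/4-\varepsilon}$.

Since $2^L\le n^{\varepsilon/3}$, Lemma 5.2 gives an ordinary scheme with $O(n\log n)$ cells and cost $O(n^{1/4-2\varepsilon/3}\log n)$. This contradicts the bound $n^{1/4-\varepsilon/3}$ from Theorem 4.4 with $C=1$. ∎

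### Proof of Corollary 5.4

Take $k$ from Theorem 4.4 with $\varepsilon=\delta(C)-1/(16C)$, and let $c=k/\log k$. For $a\in[k]^L$, let $p_a\in\{0,1\}^{kL}$ be the concatenation of the unit vectors with indices $a_1,\dots,a_L$. These are $n=k^L$ points in dimension $c\log n$.

A query $q=(\vec v_1,\dots,\vec v_L)\in\{0,1\}^{kL}$ dominates $p_a$ exactly when $\prod_l\vec v_l[a_l]=1$. This is also equivalent to $q\cdot p_a\ge L$. For both dominance and halfspace queries, the incidence matrix is therefore $H_{k,L}$, and Theorem 4.4 applies. ∎

## D Discussion

### D.1 Advantages

The bounds allow cancellation, unbounded coefficients, unlimited preprocessing time, and arbitrary nonlinear rules for choosing cells from the query.

A polynomial bound for Problem 2 needs only the square exponent. Regard $\langle a,b,c\rangle\le r\odot\langle1,1,e\rangle$ as a relation between trilinear forms, and multiply its three cyclic rotations. This gives

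$$\langle abc,abc,abc\rangle\le r^3\odot\langle e,e,e\rangle .$$

Taking powers and ranks yields $(abc)^{\omega/3}\le r\,e^{\omega/3}$. Thus (5) holds with $\alpha=\beta=\gamma=\omega/3$, and for $m=1$ it reads

$$T'\ge\frac{\sqrt n}{(S')^{3/\omega-1}} .$$

Any bound $\omega>2$ therefore gives polynomial query time at almost-linear space. The value $\omega=9/4$ gives it up to space $n^{3/2-\varepsilon}$. We need the rectangular values for Theorem 4.3, for larger polynomial space, and for the exponent $1/4$.

### D.2 Limitations

- Cells must be linear in the tabulated data, so these are not cell-probe lower bounds. The permutations stored by RSR depend nonlinearly on the weights. RSR is covered by Problem 2 and not by Problem 1.
- We do not claim that the exponents are tight. Theorem 4.3 says nothing about indices of size $n^{9/4}$ or more.
- The matrices in Theorem 4.4 and Corollary 5.3 have polynomially more rows than columns. They do not meet the rigidity criterion of Valiant (1977) for square matrices.
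- The results are asymptotic and do not give useful numerical bounds at current layer sizes.

### D.3 Generalization

Adaptive lookups and nonlinear decoding do not help an algorithm with linear cells that is correct for every matrix over its field. Run it on $W=0$, and let $I(\vec v)$ be the set of cells it reads. Every $W$ on which those cells vanish produces the same execution, so $\vec v\cdot W=0$. The outputs therefore lie in the span of those cells, which is (1).

The reduction of Section 3 also works over every infinite field. Replace the digit weights $2^j$ by $\zeta^j$, where $\zeta$ is chosen so that the $2^w$ subset sums are distinct. A scheme over a finite field remains a scheme over its algebraic closure. Theorems 4.2–4.4 consequently hold in every characteristic in which the formula of Theorem 2.3 holds.
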